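# How many transposed copies does energy-independent tomography of Gaussian states need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an $n$-mode Gaussian state $\rho$ with Gaussian measurements has a cost that grows with its energy $E$. This growth disappears if every copy is paired with a copy of the transposed state $\rho^T$. We determine how many transposed copies are needed: exactly $2n-1$ for general Gaussian states, and exactly $n$ for pure ones. With $q\le 2n-2$ transposed copies, the sample complexity for general states is $(2n-q+o(1))\log_2\log_2E$ as $E\to\infty$. The lower bounds allow adaptive Gaussian measurements entangled across any number of copies. Without transposed copies, this strengthens the best known lower bound by a factor of order $n$ and identifies the exact leading constant.

## Introduction

A Gaussian state is specified by finitely many parameters, yet the cost of learning it in trace distance can grow without bound. The obstacle is squeezing. A strongly squeezed quadrature is resolved only by a measurement that is already aligned with it.

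Bittel, Mele, Eisert and Mele [1] showed that adaptive unsqueezing nearly removes this obstacle. Their protocol uses $O\big(n^3/\varepsilon^2+(n+\log\log\log E)\log\log E\big)$ copies to reach accuracy $\varepsilon$. They also showed that $O(n^3/\varepsilon^2)$ pairs $\rho\otimes\rho^T$ suffice at every energy, one of several learning advantages conferred by the transposed state [2, 3].

Later work proved that Gaussian measurements need $\Omega(n^3/\varepsilon^2)$ copies [4]. Without the transpose they also need $\Omega(\log\log E)$ copies [5]. The latter bound comes from a single mode and leaves the dependence on $n$ open. Non-Gaussian measurements avoid the energy dependence altogether [5–7].

Transposition is not a physical operation, so copies of $\rho^T$ are a separate resource. This suggests counting them separately.

> *How many transposed copies make Gaussian tomography energy-independent, and what is each one worth below that number?*

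We find sharp thresholds, $2n-1$ in general and $n$ for pure states, which do not depend on the accuracy. Below the first threshold, each transposed copy saves $\log_2\log_2E$ ordinary copies to leading order. The copy that reaches the threshold saves twice as many.

The idea of the protocol is that $q$ transposed copies dispose of $q$ phase-space directions once and for all. The remaining $2n-q$ quadratures can be unsqueezed with $2n-q$ copies per step. If only one quadrature remains, it can be measured without added noise. Most of the work lies in proving that no Gaussian measurement does better.

We first fix the setting. Quadratures are ordered as $(x_1,\dots,x_n,p_1,\dots,p_n)$, and $\Omega$ is the symplectic form. A *Wigner sample* of the state with first moment $m$ and covariance matrix $V$ is a vector $w\sim\mathcal N(\sqrt2\,m,V)$. The vacuum has $V=I$, the energy is $\mathbb E|w|^2/4$, and transposition reverses the momenta.

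A *Gaussian measurement* is a pair of real matrices $(F,W)$ with $W+iF\Omega F^\top\ge0$. Its outcome is $Fw$ plus independent $\mathcal N(0,W)$ noise. This covers homodyne, heterodyne and generaldyne detection.

As in [5], a protocol proceeds in rounds. Each round makes one joint Gaussian measurement on fresh copies. The number of copies, which of them are transposed, and the measurement may all depend on earlier outcomes. Only classical data pass between rounds.

Let $N(q)$ be the least total number of copies, at most $q$ of them transposed, needed to learn every Gaussian state of energy at most $E$ to trace distance $\varepsilon$ with probability $2/3$. Throughout, $\varepsilon\le1/4$, $E\ge16$ and
$$L:=\log_2\log_2E .$$

## Results

### Tomography with few transposed copies

For $X>0$ and real antisymmetric $\omega$, let
$$\Phi_\omega(X):=X^{1/2}\big(X^{-1/2}\omega X^{-1}\omega^\top X^{-1/2}\big)^{1/2}X^{1/2}$$
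be the matrix geometric mean of $X$ and $\omega X^{-1}\omega^\top$. The *scatter matrix* of outcomes $y_i$ with average $\bar y$ is $\sum_i(y_i-\bar y)(y_i-\bar y)^\top$.

**Algorithm 1** (for $q\le2n-1$, with $D:=2n-q$).

1. On $q$ pairs $\rho\otimes\rho^T$, measure the commuting quadratures $(x-x')/\sqrt2$ and $(p+p')/\sqrt2$. The outcomes have law $\mathcal N(0,V)$. Use them as the columns of $Y=\binom{Y_1}{Y_2}$, with $Y_1$ square.
2. Set $F=(-Y_2Y_1^{-1},\,I_D)$ and $\omega=F\Omega F^\top$.
3. If $\omega=0$, set $W=0$. Otherwise set $W=FF^\top$ and repeat $\lceil L\rceil$ times: measure $(F,W)$ on $D$ copies of $\rho$, form the scatter matrix $S$, and update $W\leftarrow\Phi_\omega(S+W)$.
4. Measure $(F,W)$ on $D+1$ copies, form the scatter matrix $S$, and set $\hat V=YY^\top+(0_q\oplus S)$.
5. Undo the symplectic matrix in the Williamson decomposition of $\hat V$, run the adaptive protocol of [1], and transform its estimate back.

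**Theorem 1 (Upper bound).** *For $q=2n-1$, Algorithm 1 learns every Gaussian state from $O(n^3/\varepsilon^2)$ copies, with no energy bound. For $q\le2n-2$,*
$$N(q)\le(2n-q)L+O(n^3/\varepsilon^2+\log L).$$

### The exact cost of energy

**Theorem 2 (Lower bound).** *For $q\le2n-2$,*
$$N(q)\ge(2n-q)L-O(n^2+\log L).$$

Thus the threshold is exactly $2n-1$, and below it $N(q)/L\to2n-q$ as $E\to\infty$.

The proof of [4, Theorem 2] shows that $\Omega(n^3/\varepsilon^2)$ Wigner samples are needed for states of energy $O(n)$. Wigner samples also simulate Gaussian measurements on transposed copies. Hence, for $\varepsilon$ below and $E/n$ above suitable absolute constants, and for every $q$,
$$N(q)=\Theta\!\left(\frac{n^3}{\varepsilon^2}+\max\{2n-1-q,\,0\}\,\log\log E\right).$$

### The threshold for pure states

**Theorem 3 (Pure states).** *With $n$ transposed copies, every pure Gaussian state can be learned from $O(n^3/\varepsilon^2)$ copies, with no energy bound. With at most $n-1$ transposed copies, learning pure Gaussian states of energy at most $E$ requires $L/8-O(\log 2n)$ copies.*

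## Discussion

Theorem 1 reduces the transposed copies used in [1] from $O(n^3/\varepsilon^2)$ to the minimum possible number. Apart from step 1, Algorithm 1 measures one copy at a time. Larger entangled Gaussian measurements therefore do not improve even the leading constant of the energy cost.

Two questions remain open. We have not determined how the energy cost for pure states depends on $n$ and $q$ below the threshold. Our lower bounds also do not cover protocols that keep partially measured copies in a quantum memory.

## Methods

Section I of the supplemental material collects known facts. Section II proves the upper bounds, building on the measurement of $\rho\otimes\rho^T$ and the geometric-mean argument of [1].

Section III develops the main tool for the lower bounds: on a small enough scale, a Gaussian measurement acts as a linear observation of the unknown parameters, subject to an uncertainty relation. Section IV proves Theorem 2, and Section V completes Theorem 3.

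The square-root recursion for averaged Fisher information in Lemma 11 is due to [5]. Here we show that it advances only once per $2n-q$ copies and survives the transposed rounds. Hiding a squeezed quadrature among noisy modes was used for non-adaptive lower bounds in [8].

## References

[1] L. Bittel, F. A. Mele, J. Eisert, A. A. Mele, *Energy-independent tomography of Gaussian states*, arXiv:2508.14979.

[2] R. King, K. Wan, J. McClean, *Exponential learning advantages with conjugate states and minimal quantum memory*, arXiv:2403.03469.

[3] E. Coroi, C. Oh, *Exponential advantage in continuous-variable quantum state learning*, arXiv:2501.17633.

[4] Senrui Chen et al., *What resources are needed for optimal learning of bosonic Gaussian states?*, arXiv:2603.18136.

[5] Sitan Chen, W. Gong, Q. Ye, Z. Zhang, *The log log jam in Gaussian state tomography*, arXiv:2607.12983.

[6] Senrui Chen et al., *Optimal tomography of bosonic and fermionic Gaussian states*, arXiv:2607.11847.

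[7] R. Rubin, *Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements*, arXiv:2611.13428.

[8] B.-S. Pan, Z. Zhang, Senrui Chen, J. Preskill, *Heterodyne Is All You Need: Optimal and Robust Single-Copy Non-Adaptive Gaussian State Learning*, arXiv:2612.18669.

---

# Supplemental material

## I. Notations and preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\Pi_U$ for the orthogonal projection onto $U$. Implicit constants are absolute. We use the following facts.

**(F1)** A state of energy at most $E$ has $\|V^{-1}\|\le4E$ [1].

**(F2)** Given $a\ge4$ with $\|V^{-1}\|\le a$, single-copy Gaussian measurements learn the state with probability $0.9$ from $O((n+\lambda)\lambda+n^3/\varepsilon^2)$ copies, where $\lambda=\log_2\log_2a$ [1, Theorem 14].

**(F3)** Conjugating by $X^{-1/2}$ shows that $\Phi_\omega(X)+i\omega\ge0$. It also shows that $X+i\omega\ge0$ implies $\omega X^{-1}\omega^\top\le X$ and $\Phi_\omega(X)\le X$. By monotonicity of the geometric mean, for $X'>0$ with $X'+i\omega\ge0$,
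$$X'/b\le X\le aX'\quad\Longrightarrow\quad\Phi_\omega(X)\le\sqrt{ab}\,X'.$$
Finally, $\Phi_\Omega(X)=S_0S_0^\top$, where $S_0$ is the symplectic matrix in the Williamson decomposition of $X$.

**(F4)** For $X,X'\ge0$, one has $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$.

**(F5)** If a linear combination of quadratures has variance at most $2$ in one Gaussian state and at least $100$ in another, their trace distance exceeds $1/2$. Indeed, it falls within $3$ of the first mean with probabilities above $0.96$ and below $0.24$, respectively.

## II. Gaussian state tomography with few transposed copies

**Lemma 4 (Random frames).** *For $\delta\in(0,1)$ there is $\kappa=(2n/\delta)^{O(1)}$ with the following property. Let $j\le d\le2n$, and let $G=\binom{G_1}{G_2}$ be a standard Gaussian $d\times j$ matrix with $G_1$ square. Put $H=G_2G_1^{-1}$ and $\iota=\binom{0}{I_{d-j}}$. With probability at least $1-\delta$, both*
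$$GG^\top+\iota\iota^\top\quad\text{and}\quad GG^\top+\iota(I+HH^\top)\iota^\top$$
*have spectrum in $[2/\kappa,\kappa-1]$.*

*Proof.* Except with probability $4n^2/t^2+2n/t$, we have $\|G\|\le t$ and each column of $G_1$ is at distance at least $1/t$ from the span of the others. Then $\|G_1^{-1}\|\le\sqrt{2n}\,t$. The inverse of the square matrix $(G,\iota)$ has blocks $G_1^{-1},0,-H,I$. So both spectra are bounded above and below polynomially in $n$ and $t$. Take $t=4n/\delta$. ∎

Write $V_F:=FVF^\top$, so that $V_F+i\omega\ge0$.

**Lemma 5 (Eliminating $q$ directions).** *With probability at least $1-\delta$,*
$$V/\kappa\le YY^\top+(0_q\oplus V_F)\le\kappa V .$$
*If $\rho$ is pure and $q=n$, then on the same event $\kappa^{-2}V_F\le(Y_1Y_1^\top)^{-1}\le\kappa^2V_F$.*

*Proof.* Write $V=TT^\top$, with $T$ block lower triangular and diagonal blocks $T_1,T_2$. Then $Y=TG$ with $G$ standard Gaussian. Direct computation gives $FT=T_2(-H,I)$ and $T^{-1}\iota=\iota T_2^{-1}$. Hence $V_F=T_2(I+HH^\top)T_2^\top$ and
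$$T^{-1}(YY^\top+\iota V_F\iota^\top)T^{-\top}=GG^\top+\iota(I+HH^\top)\iota^\top .$$
Lemma 4 gives the first claim.

For a pure state $V^{-1}=\Omega V\Omega^\top$, so when $q=n$ we may take $T_2=T_1^{-\top}$. Then $(Y_1Y_1^\top)^{-1}=T_2(G_1G_1^\top)^{-1}T_2^\top$. Both $G_1G_1^\top$ and $I+HH^\top$ have spectrum in $[1/\kappa,\kappa]$, which gives the second claim. ∎

**Lemma 6 (Unsqueezing with $D$ copies).** *Suppose $\omega\ne0$, $W+i\omega\ge0$ and $W\le aV_F$ with $a\ge1$. With probability at least $1-\delta$, the update in step 3 satisfies $\Phi_\omega(S+W)\le2\kappa\sqrt a\,V_F$.*

*Proof.* Write $V_F+W=TT^\top$, choosing $T$ so that the last basis vector $\iota$ is a top eigenvector of $T^{-1}WT^{-\top}\le I$. The scatter matrix has the law of $TGG^\top T^\top$, with $G$ standard Gaussian of size $D\times(D-1)$. Since $W\ne0$, the matrix $S+W$ is almost surely invertible. On the event of Lemma 4, $S+W\le\kappa(V_F+W)$.

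If $W\le V_F$, then (F3) gives $\Phi_\omega(S+W)\le S+W\le2\kappa V_F$.

Otherwise the top eigenvalue exceeds $1/2$, and $W$ supplies the direction missing from $S$:
$$S+W\ge\tfrac12T(GG^\top+\iota\iota^\top)T^\top\ge V_F/\kappa .$$
Since also $S+W\le2\kappa aV_F$, the claim follows from (F3). ∎

**Proof of Theorem 1 and the first part of Theorem 3.** Let $t=\lceil L\rceil$ if $D\ge2$. If $D=1$, then $\omega=0$, and we let $t=0$. Take $\delta=1/(10(t+2))$, so that all events used below hold together with probability at least $0.9$.

By (F1), initially $W\le aV_F$ with $a=4E$. By Lemma 6, each update replaces $a/(4\kappa^2)$ by its square root. So $W\le8\kappa^2V_F$ after step 3.

Lemma 4 with $j=d=D$ gives $V_F/\kappa\le S\le9\kappa^3V_F$ in step 4. By Lemma 5, $\kappa^{-2}V\le\hat V\le9\kappa^4V$, and (F3) gives $\Phi_\Omega(\hat V)\le3\kappa^3V$. Thus (F2) applies in step 5 with $a=3\kappa^3$. The total number of copies is
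$$Dt+O\big(n^3/\varepsilon^2+\log(t+2)\big).$$

For a pure state and $q=n$, replace steps 3 and 4 by $\hat V=YY^\top+(0_n\oplus(Y_1Y_1^\top)^{-1})$. Lemma 5 gives $\kappa^{-3}V\le\hat V\le\kappa^3V$, and we conclude in the same way with $t=0$. ∎

## III. The likelihood of a Gaussian measurement

**Lemma 7 (Normal form).** *Let $(F,W)$ be a Gaussian measurement and $\tau>0$. Then $(F,W+\tau FF^\top)$ is a random post-processing of a measurement with outcome*
$$x'=x+\zeta_1,\qquad p'=p+B\zeta_1+\zeta_2 .$$
*Here $B=B^\top$ and $C>0$ are real, and $\zeta_1\sim\mathcal N(0,C^{-1})$ and $\zeta_2\sim\mathcal N(0,C)$ are independent.*

*Proof.* On the range of $F^\top$, consider the quadratic form $f\mapsto\tau|f|^2+\min\{u^\top Wu:F^\top u=f\}$. Adding $i\Omega$ to it gives a positive definite Hermitian form. Extend it by a large multiple of the identity on the orthogonal complement. This gives $W'$ with $W'+i\Omega>0$ and $FW'F^\top\le W+\tau FF^\top$. By (F3), $W'$ dominates a pure covariance matrix. Every pure covariance matrix is the covariance of some $(\zeta_1,B\zeta_1+\zeta_2)$. ∎

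The extra noise amounts to a random displacement of each copy. Its effect on the average success probability vanishes as $\tau\to0$. In the lower bounds we may therefore assume that all measurements are in normal form.

Consider $k$ modes with Wigner sample
$$x\sim\mathcal N(0,I),\qquad p=A(\theta)x+c(\theta)+\eta,\tag{1}$$
where $\eta$ is an independent standard Gaussian vector. The symmetric matrix $A$ and the vector $c$ are affine in $\theta\in\mathbb R^d$. We denote their increments under $\theta\mapsto\theta+h$ by $A_h$ and $c_h$.

Put $G=I+C$. The outcome is equivalent to the pair $\mu:=\mathbb E[x\mid x']=G^{-1}Cx'$ and $y:=p'-Bx'+B\mu$. Let $f(\theta)$ be its likelihood, and define
$$M=A-B-iG,\qquad P=\big(G+(A-B)G^{-1}(A-B)\big)^{-1},$$
$$v=y-A\mu-c,\qquad \xi=\mu+M^{-1}v=\alpha+i\beta,$$
with $\alpha,\beta$ real. From now on, a prime on these quantities denotes evaluation at $\theta+h$, with the outcome held fixed.

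**Lemma 8 (Likelihood identities).**

(a) *$P=\operatorname{Im}M^{-1}\le I$, and $M^{-1}P^{-1/2}$ and $P^{-1/2}M^{-1}$ are contractions. At the true parameter, $\beta\sim\mathcal N(0,P)$ and $\mathbb E|\xi|^2\le2k$.*

(b) *With $e=A_h\xi+c_h$, we have $\xi'=\xi-M'^{-1}e$ and*
$$\log\frac{f'}{f}=\beta^\top\operatorname{Re}e-\tfrac12\operatorname{Im}(e^\top M'^{-1}e)-\log\left|\frac{\det M'}{\det M}\right| .$$

(c) *$\mathbb E(\partial_h\log f)^2\le3\operatorname{Tr}(PA_h^2)+c_h^\top Pc_h$.*

(d) *$\|P'^{1/2}A_hP^{1/2}\|\le1$.*

*Proof.* (a) We have $P^{-1}=MG^{-1}M^\dagger\ge G\ge I$. Hence
$$\operatorname{Im}M^{-1}=(M^{-1})^\dagger GM^{-1}=P\ge(M^{-1})^\dagger M^{-1}.$$
Since $M$ is symmetric, both matrices in the statement are contractions.

The vectors $\mu\sim\mathcal N(0,I-G^{-1})$ and $x-\mu\sim\mathcal N(0,G^{-1})$ are independent. So $v=(A-B)(x-\mu)+\eta+\zeta_2$ is independent of $\mu$, and $g_0:=P^{1/2}v$ is standard Gaussian. This gives $\beta=P^{1/2}g_0$ and the bound on $\xi$.

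(b) By (a), $f\propto|\det M|^{-1}\exp(-\frac12\operatorname{Im}v^\top M^{-1}v)$. With $u=M^{-1}v$, we have $v'=M'u-e$. This gives the formula for $\xi'$, and
$$v'^\top M'^{-1}v'=v^\top M^{-1}v+u^\top A_hu-2u^\top e+e^\top M'^{-1}e .$$
Since $\operatorname{Im}u=\beta$ and $\operatorname{Im}e=A_h\beta$, the two middle terms together have imaginary part $-2\beta^\top\operatorname{Re}e$.

(c) Put $Q=\operatorname{Re}M^{-1}$. Differentiating (b) gives
$$\partial_h\log f=g_0^\top P^{1/2}(A_h\mu+c_h)+\big[g_0^\top P^{1/2}A_hQP^{-1/2}g_0-\operatorname{Tr}(A_hQ)\big].$$
The two terms are uncorrelated. The first has second moment at most $\operatorname{Tr}(PA_h^2)+c_h^\top Pc_h$. The second has second moment at most $2\operatorname{Tr}(PA_h^2)$, because $\|QP^{-1/2}\|\le1$.

(d) Write $A_h=(A'-B)-(A-B)$. For real vectors $a,b$,
$$|a^\top A_hb|\le|G^{-1/2}(A'-B)a|\,|G^{1/2}b|+|G^{1/2}a|\,|G^{-1/2}(A-B)b| .$$
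By Cauchy–Schwarz, this is at most $|P'^{-1/2}a|\,|P^{-1/2}b|$. ∎

**Lemma 9 (One round is nearly linear).** *Let $R=r^{128}$, where $r\ge\max\{k,d\}$ exceeds a large constant. Suppose $\|A_h\|\le|h|$ and $|c_h|\le r|h|$ for all $h$. Let the true parameter be $\theta=\theta_1+rg$, with $\theta_1\sim\mathcal N(\theta_0,(R^2-r^2)I)$ and $g$ an independent standard Gaussian. Let the subscript $1$ denote evaluation at $\theta_1$. Except with probability $O(1/r)$, the following hold.*

(a) *$\|P_1^{1/2}A_hP_1^{1/2}\|\le r^{-30}|h|$ for all $h$.*

(b) *$\alpha_1=\alpha+P_1^{1/2}u$, with $|\alpha|\le r$ and $|u|\le2r^3$.*

(c) *Every $h$ with $|h|\le r^2$ and $|P_1^{1/2}(A_h\alpha_1+c_h)|\le r^{-4}$ satisfies $f(\theta+h)/f(\theta)=1+O(1/r)$.*

*Proof.* (a) Along a line, each entry of $P$ is a rational function of degree at most $2k$ with values in $[-1,1]$. Unless it is constant, it takes each value at most $2k$ times, so its total variation is at most $4k$.

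The coordinates of $\theta_1$ are independent, with densities at most $1/R$. For a standard basis vector $h_i$ it follows that
$$\mathbb E\|P(\theta_1+R^{1/4}h_i)-P_1\|\le4k^3R^{-3/4}.$$
Except with probability $4dk^3R^{-1/4}$, all $d$ of these differences are at most $R^{-1/2}$. Lemma 8(d) and (F4) then give $\|P_1^{1/2}A_{h_i}P_1^{1/2}\|\le2r^{-32}$, and (a) follows by linearity.

(b) By Markov's inequality we may assume $|g|,|g_0|,|\xi|\le r$. Then $|\theta_1-\theta|\le r^2$, and $|e|\le2r^3$ whenever $|h|\le r^2$. Apply Lemma 8(a,b) with $h=\theta_1-\theta$.

(c) Let $|\tilde\theta-\theta_1|\le2r^2$ and $\Delta=A_{\tilde\theta-\theta_1}$. By (a) and Lemma 8(a), $\|M_1^{-1}\Delta M_1^{-1}\|\le2r^{-28}$. So $\|(\Delta M_1^{-1})^2\|\le4r^{-26}$, and the eigenvalues of $\Delta M_1^{-1}$ are $O(r^{-13})$. Therefore $\log|\det\tilde M/\det M_1|=O(r^{-12})$. Moreover,
$$\tilde M^{-1}-M_1^{-1}=-M_1^{-1}\Delta M_1^{-1}(I-\Delta\tilde M^{-1})=O(r^{-26}),$$
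so $\|\tilde P^{1/2}-P_1^{1/2}\|=O(r^{-13})$ by (F4). These estimates apply to $\tilde\theta=\theta$ and to $\tilde\theta=\theta+h$.

It follows that $\xi-\alpha_1=P_1^{1/2}(ig_0-u)+O(r^{-12})$. Using (a) once more,
$$P_1^{1/2}e=P_1^{1/2}(A_h\alpha_1+c_h)+O(r^{-10}).$$
Hence $|P^{1/2}e|$ and $|P'^{1/2}e|$ are $O(r^{-4})$. The three terms in Lemma 8(b) are then $O(r^{-3})$, $O(r^{-1})$ and $O(r^{-12})$. ∎

**Resampling.** Both lower bounds draw $\theta$ from a Gaussian prior. They keep its conditional law Gaussian by revealing extra data and redrawing $\theta$. The *cost* of redrawing is the total variation distance between the joint laws of the data and parameter before and after. It bounds the resulting change in success probability.

Suppose that, given the data, $\theta$ has law proportional to $f\,d\gamma$, and draw $\theta'\sim\gamma$ conditionally independently. Exchanging $\theta$ and $\theta'$ multiplies their joint density by $f(\theta')/f(\theta)$. So replacing $\theta$ by $\theta'$ costs at most
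$$\mathbb E\big(1-f(\theta')/f(\theta)\big)_+ .\tag{2}$$

## IV. Lower bound for general Gaussian states

Fix a protocol with at most $N$ copies, of which at most $q\le2n-2$ are transposed. Put $D=2n-q$, $\Lambda=\sqrt{E/n}$ and $K=C_0nN$, where $C_0$ is a large absolute constant.

For $\theta=(s,\varphi)\in\mathbb R\times\mathbb R^{2n-1}$, define $\rho_\theta$ by the Wigner sample
$$x_1=x,\qquad p_1=sx+\varphi\cdot z+\eta,\qquad w'=\Lambda z'+\eta',\qquad z=(1,z').$$
Here $w'$ lists the other $2n-2$ quadratures, and $x,\eta,z',\eta'$ are independent standard Gaussians. Given $z$, this is a pure Gaussian state of mode 1 times coherent states. So $\rho_\theta$ is a valid Gaussian state.

Suppose $|\theta|\le\Lambda$ and $\Lambda\ge1$. Then the energy is at most $E$. The observable $p_1-sx_1-\varphi\cdot(1,w'/\Lambda)$ has variance at most $2$ in $\rho_\theta$, and at least $(s-\tilde s)^2$ in $\rho_{\tilde\theta}$. By (F5), a successful estimate confines $s$ to an interval of length $10$.

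After each measurement has been chosen, we reveal the vectors $z$ of its $k$ copies, as the rows of a matrix $Z$. The other modes then act as known Gaussian ancillas. The round reduces to a measurement of (1) with
$$A=sJ,\qquad c=JZ\varphi,$$
where $J$ is diagonal, with entry $+1$ for each copy of $\rho$ and $-1$ for each copy of $\rho^T$.

Call a list $z_1,\dots,z_j\in\mathbb R^{2n-1}$ *good* if each vector has norm at most $K$ and distance at least $1/K$ from the span of its predecessors.

**Lemma 10 (Good lists).**

(a) *For a good list and $a\in\mathbb R^j$, there is $\chi$ with $a_i+z_i\cdot\chi=0$ for all $i$ and $|\chi|\le K^{6n-5}|a|$.*

(b) *Fix $j$ vectors and $c_0\in\mathbb R$. Suppose $j\le2n-3$, or $j=2n-2$ and $c_0=1$. For standard Gaussian $z'$, the vector $(c_0,z')$ lies within $1/K$ of their span with probability at most $2/K$.*

*Proof.* (a) The singular values of the matrix with rows $z_i$ are at most $K^2$, and their product is at least $K^{-j}$. The smallest is thus at least $K^{2-3j}$, and $j\le2n-1$.

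(b) Take a unit normal $(\nu_0,\nu')$ to the span, with $\nu_0=0$ in the first case. We claim that $c_0\nu_0+\nu'\cdot z'$ has density at most $1$ on $[-1/K,1/K]$. This is clear if $|\nu'|\ge1/2$. Otherwise the mean is at distance at least $1/2$ from that interval, and at this distance every Gaussian density is below $1$. ∎

We say that the experiment *has radius $R$* if, given all data so far, $\theta\sim\mathcal N(\theta_0,R^2\Pi_U)$ with
$$U=\{(\sigma,\chi):a_i\sigma+z_i\cdot\chi=0\text{ for }i\le j\}.$$
Here the list $(z_i)$ must be good, $|a_i|\le K$, and $j$ must be at most the number of transposed copies used so far. By Lemma 10(a), $U$ contains a vector $(1,\chi)$ of norm at most $K^{6n}$.

A *plain stage* is a run of rounds without transposed copies. It ends as soon as it has used at least $D$ copies, or earlier if the protocol stops or next requests a transposed copy.

**Lemma 11 (Plain stages).** *Suppose the experiment has radius $R\ge1$. After a plain stage, at cost $O(n/K)$, it has radius $r=K^{-6n}\sqrt R$.*

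*Proof.* Draw in advance the vectors $z$ of the at most $N$ copies of the stage. By Lemma 10(b) and Markov's inequality, except with probability $O(n/K)$, they have norm at most $K$ and the first $D-1$ extend the good list. This uses $j+D-1\le2n-1$. Condition on such vectors.

Let $x^{(1)},\dots,x^{(D-1)}$ be the positions $x$ in the Wigner samples of the first $D-1$ copies. They are independent of $\theta$. Lemma 10(a) gives $h=(1,\chi)\in U$ with
$$x^{(i)}+z^{(i)}\cdot\chi=0\quad(i<D),\qquad\mathbb E|h|\le K^{6n-2}.$$
Moving $\theta$ along $h$ leaves these $D-1$ Wigner samples unchanged. It therefore leaves unchanged the choice of every measurement in the stage.

Condition on the positions, on all noise, and on the component of $\theta$ orthogonal to $h$. The measurements are then fixed, while $s$ is Gaussian with standard deviation $R/|h|$. In each round $J=I$, and the eigenvalues $\lambda_l$ of $B+iG$ lie in the upper half-plane. Hence
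$$\int\operatorname{Tr}P\,ds=\sum_{l=1}^k\int\operatorname{Im}\frac1{s-\lambda_l}\,ds=\pi k .$$
Summing over the rounds gives $\mathbb E\sum\operatorname{Tr}P\le2N\,\mathbb E|h|/R\le K^{6n-1}/R$.

Let $p_\theta$ be the density of all outcomes of the stage. The scores of different rounds are orthogonal, so Lemma 8(c) gives
$$\mathcal I:=\mathbb E|\nabla\log p_\theta|^2\le(3+NK^2)\,\mathbb E\sum\operatorname{Tr}P\le K^{6n+2}/R .$$

Write $\theta=\theta_1+rg$, with $\theta_1\sim\mathcal N(\theta_0,(R^2-r^2)\Pi_U)$ and $g$ an independent standard Gaussian in $U$. Reveal $\theta_1$. For an independent copy $g'$ of $g$, consider
$$\theta(t)=\theta_1+r(g\cos t+g'\sin t),\qquad0\le t\le\pi/2 .$$
Each $\theta(t)$ has the law of $\theta$ and is independent of the velocity $\dot\theta(t)\sim\mathcal N(0,r^2\Pi_U)$. Integrating along the path and using Cauchy–Schwarz,
$$\mathbb E\operatorname{TV}(p_{\theta(0)},p_{\theta(\pi/2)})\le\tfrac\pi4\,r\sqrt{\mathcal I}\le1/K .$$
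At this cost we may generate the outcomes from $\theta(\pi/2)$ instead. Given the data, $\theta$ then has law $\mathcal N(\theta_1,r^2\Pi_U)$. ∎

**Lemma 12 (Rounds with transposed copies).** *Suppose the experiment has radius $R\ge K^{400n}$. After a round with $b\ge1$ transposed copies, it has radius $r=R^{1/128}$, up to cost and failure probability $O(n/K)$.*

*Proof.* Except with probability $O(1/K)$, we have $\|Z\|\le K$ and $|\alpha|\le K/2$. Given $Z$, apply Lemma 9 in orthonormal coordinates on $\theta_0+U$. Since $r^2\ge K^{6n}$, part (a) applied to $(1,\chi)\in U$ gives
$$\|P_1^{1/2}JP_1^{1/2}\|\le r^{-28}.\tag{3}$$

Let the columns of $\Psi$ be orthonormal eigenvectors of $P_1$ for its eigenvalues above $r^{-28}$. By (3), every unit vector $u$ in their span satisfies $u^\top Ju<1$. This span therefore meets the $+1$ eigenspace of $J$ trivially, so $\Psi$ has at most $b$ columns. Moreover,
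$$\|\Psi^\top JP_1^{1/2}\|\le r^{-14},\qquad\|P_1^{1/2}(I-\Psi\Psi^\top)\|\le r^{-14}.\tag{4}$$

Append the rows of $\Psi^\top J(\alpha_1,Z)$ to the constraints defining $U$, and call the resulting subspace $U'$. By Lemma 9(b) and (4), their first entries have magnitude at most $K$. The matrix $\Psi$ depends only on $\theta_1$ and the measurement, so it is independent of $Z$. The rows of $\Psi^\top JZ$ thus have the form $(c_0,z')$, with independent standard Gaussian $z'$. Each has at most $q-1\le2n-3$ predecessors. By Lemma 10(b), the list remains good except with probability $O(n/K)$.

Reveal $\theta_1$ and the component of $g$ orthogonal to $U'$. Given the data, $\theta$ has law proportional to $f\,d\gamma$, where $\gamma$ is Gaussian with covariance $r^2\Pi_{U'}$.

Draw $\theta'\sim\gamma$. Then $h=\theta'-\theta=(\sigma,\chi)$ lies in $U'$, and $|h|\le r^2$ except with probability $O(1/r)$. The vector $J(\sigma\alpha_1+Z\chi)$ is orthogonal to the columns of $\Psi$ and has norm $O(r^5)$. By (4), Lemma 9(c) applies to $h$. The cost (2) is therefore $O(1/K)$. ∎

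**Proof of Theorem 2.** Start from $\theta\sim\mathcal N(0,\sqrt E\,I_{2n})$, which has radius $E^{1/4}$. There are at most $q$ rounds with transposed copies. There are at most $N/D+q+1$ plain stages, since at most $q+1$ of them use fewer than $D$ copies.

The quantity $\log_2R+12n\log_2K$ starts above $2^{L-2}$. It is halved by a plain stage, and divided by at most $2^7$ in a round with transposed copies. Suppose that
$$N/D+8q+3\le L-\log_2(412\,n\log_2K).\tag{5}$$
Then $R\ge K^{400n}$ throughout, so Lemmas 11 and 12 always apply.

At the end, $s$ has conditional standard deviation at least $K$. It lies in any given interval of length $10$ with probability $O(1/K)$. The total cost is $O(nN/K)=O(1/C_0)$. For large $C_0$, the probability that the protocol succeeds and $|\theta|\le\Lambda$ is therefore below $1/2$.

Under the prior, $\Pr(|\theta|>\Lambda)\le2n^2/\sqrt E\le1/K$. A correct protocol makes the same probability at least $\frac23(1-1/K)$, so it must violate (5):
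$$N>D\big(L-8q-3-\log_2(412\,n\log_2(C_0nN))\big).$$
We may assume $N\le DL$. The right side is then $DL-O(n^2+n\log\log 4L)$, and $n\log\log4L=O(n^2+\log L)$. ∎

## V. Lower bound for pure Gaussian states

For a real symmetric $n\times n$ matrix $\mathsf A$, consider the pure state with Wigner sample $x\sim\mathcal N(0,I)$, $p=\mathsf Ax+\eta$. Its energy is $(2n+|\mathsf A|^2)/4$, and its transpose has parameter $-\mathsf A$. Applying (F5) to each $p_i-(\mathsf Ax)_i$ shows that a successful estimate confines $\operatorname{Tr}\mathsf A$ to an interval of length $10n$.

Fix a protocol with at most $N$ copies, at most $n-1$ of them transposed, and put $K=C_0n^2N$. We say that the experiment *has type $(R,j,t)$* if, given the data,
$$\mathsf A=\mathsf A_0+\Gamma\theta,\qquad\theta\sim\mathcal N(0,R^2I),$$
where $\Gamma$ is a linear contraction on the space of symmetric matrices and
$$\lambda_{j+1}(H)\le3^t\,|\Gamma^\top H|\quad\text{for every symmetric }H.\tag{6}$$
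Eigenvalues are listed in decreasing order. Condition (6) says that $\operatorname{Tr}(H\mathsf A)$ remains uncertain whenever $H$ has more than $j$ sizeable positive eigenvalues.

**Lemma 13 (One eigenvalue per transposed copy).** *Suppose the experiment has type $(R,j,t)$, with $r=R^{1/128}\ge K$. After a round with $b$ transposed copies, where $0\le b<n-j$, it has type $(r,j+b,t+1)$, up to cost and failure probability $O(1/K)$.*

*Proof.* The round has the form (1), with $A=J\otimes\mathsf A$ and $c=0$. Apply Lemma 9, and define
$$\mathcal Lh:=r^5P_1^{1/2}A_h\alpha_1 .$$
Reveal $\theta_1$ and $o=\mathcal L(\theta-\theta_1)+g_2$, where $g_2$ is fresh standard Gaussian noise. Given the data, $\theta$ has law proportional to $f\,d\gamma$. Here
$$\gamma=\mathcal N(\hat\theta,r^2\mathcal S^2),\qquad\mathcal S=(I+r^2\mathcal L^\top\mathcal L)^{-1/2},$$
and $\hat\theta$ minimizes $|\vartheta-\theta_1|^2/r^2+|o-\mathcal L(\vartheta-\theta_1)|^2$ over $\vartheta$.

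Use the norm $|h|_*^2=|h|^2/r^2+|\mathcal Lh|^2$. Evaluating the minimized function at $\theta$ gives $|\theta-\hat\theta|_*^2\le|g|^2+|g_2|^2$. For $\theta'\sim\gamma$, we have $\mathbb E|\theta'-\hat\theta|_*^2=d$. So $|\theta'-\theta|_*\le r$ except with probability $O(1/r)$, and then Lemma 9(c) applies to $h=\theta'-\theta$. By (2), we may replace $\theta$ by $\theta'$ at cost $O(1/r)$. The new contraction is $\Gamma\mathcal S$.

It remains to verify (6). By homogeneity, assume $|\mathcal S\Gamma^\top H|\le1$. Put $u=r^2\mathcal L\mathcal S^2\Gamma^\top H$. Then
$$|u|\le r,\qquad\Gamma^\top H=\mathcal S^2\Gamma^\top H+\mathcal L^\top u .$$
View $X=r^5P_1^{1/2}u$ and $Y=\alpha_1$ as matrices with $n$ rows and one column per copy. Then $\mathcal L^\top u=\Gamma^\top H_1$, where $H_1$ is the symmetric part of $XJY^\top$. So $H_0:=H-H_1$ satisfies $|\Gamma^\top H_0|\le1$.

Lemma 9(a,b) gives $|\Gamma^\top(XJX^\top)|\le r^{-18}$ and $\|Y\|\le r^4$. By (6), on a subspace of codimension at most $j$,
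$$H_0+r^8XJX^\top\le2\cdot3^t\,I .$$
Restrict further to vectors orthogonal to the $b$ columns of $X$ that belong to transposed copies. A unit vector $a$ in this subspace satisfies $a^\top XJX^\top a=|X^\top a|^2$. Therefore
$$a^\top Ha\le2\cdot3^t-r^8|X^\top a|^2+r^4|X^\top a|\le2\cdot3^t+\tfrac14\le3^{t+1}.$$
The subspace has codimension at most $j+b$, so $\lambda_{j+b+1}(H)\le3^{t+1}$. ∎

**Proof of the second part of Theorem 3.** Start with $\mathsf A_0=0$, $\Gamma=I$ and $R=E^{1/4}$, which has type $(R,0,0)$. Suppose that
$$2^{L-2-7N}\ge\log_2(3^NK).\tag{7}$$
Then $R\ge3^NK$ after each of the at most $N$ rounds, so Lemma 13 always applies.

At the end $j\le n-1$. Taking $H=I$ in (6) shows that $\operatorname{Tr}\mathsf A$ has conditional standard deviation at least $3^{-N}R\ge K$. The success probability is therefore $O((n+N)/K)$, which is below $1/2$ for large $C_0$.

The prior exceeds the energy bound with probability at most $n^2/\sqrt E\le1/K$. So a correct protocol must violate (7). Since $\log_2\log_2(3^NK)\le N+O(\log2n)$, this gives $N\ge L/8-O(\log2n)$. ∎
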